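# Learning Self-Enforcing Correlated Equilibria from a Noisy Common Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common random signal lets distributed agents learn to play a specific joint distribution. It also tells each agent what the others will do, so the learned behavior need not be self-enforcing. With such a signal, learning self-enforcing behavior takes time exponential in the number $n$ of agents. We show that private noise in the agents' readings removes this obstacle. Suppose each agent reads a fixed, game-independent signal to a random number of digits. Then, in every game with $m$ actions per agent, a completely uncoupled rule reaches in $O(\log n)$ steps a profile from which no agent can gain more than $\varepsilon$ by any use of its reading. We also determine how large the signal must be. When $1/\varepsilon$ is not an integer, the threshold is $\Theta((\log m)^{\lfloor 1/\varepsilon\rfloor})$ values. Below it, every algorithm needs $2^{n^{\Omega(1)}}$ payoff queries, whatever the noise. In games of bounded influence, independent errors in the signal's binary digits suffice, at any small enough positive rate.

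## I. Introduction

A learning rule for a multiagent system should use little information, settle quickly, and settle on behavior that no agent wishes to abandon. Known rules for general games give up one of these properties. Completely uncoupled rules can reach approximate Nash equilibria [5], but in the worst case this takes time exponential in the number of agents [6], [7]. Regret-based rules are fast [3], [4], [9], but they only bring the empirical distribution of past play close to the set of correlated equilibria.

Borowski, Marden and Shamma [1] asked for more: the agents should play one specific correlated equilibrium at each time. They introduced a common random signal, unrelated to the game, and let each agent learn a map from signals to actions. Their rule selects an efficient coarse correlated equilibrium, and they left its slow convergence as a problem for further work.

A second problem concerns incentives. Consider the Shapley game, a variant of which motivates [1].

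| | L | M | R |
|---|---|---|---|
| **T** | 1, 0 | 0, 1 | 0, 0 |
| **M** | 0, 0 | 1, 0 | 0, 1 |
| **B** | 0, 1 | 0, 0 | 1, 0 |

The uniform distribution on the six nonzero cells is a correlated equilibrium worth $1/2$ to each agent. If a common signal selects the cell, however, each agent knows the other's action and can earn $1$. In Aumann's definition [2], behavior must be optimal given everything the agent observes. We call such behavior *self-enforcing*. The usual way to obtain it is through a mediator who knows the target distribution and sends private recommendations.

We show that self-enforcing behavior can be learned quickly without a mediator or any communication. It is enough that the agents read the common signal imperfectly, through identical sensors with independent errors.

1. One sensor, fixed in advance, makes an approximate self-enforcing equilibrium learnable in $O(\log n)$ steps in every game (Theorem 1). With a noiseless sensor, the same task takes $2^{\Omega(n)}$ steps.
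2. The size of our signal is optimal up to a constant factor. Below that size, no noise law and no algorithm avoids $2^{n^{\Omega(1)}}$ queries (Theorem 2).
3. If each payoff has bounded total dependence on the other agents, the uniform signal of [1] works once its binary digits are misread with a small positive probability (Theorem 3).

The recursion behind Theorem 1, and the telescoping sum in its proof, come from the swap-regret algorithms of Peng and Rubinstein [10] and Dagan, Daskalakis, Fishelson and Golowich [11]. What we add there is that their tree can serve as a game-independent information structure, in which the algorithm's output is an approximate Nash equilibrium. Those papers also prove tree-based lower bounds against adversarial payoff sequences, and our Lemma 2 is in that spirit. Theorem 2 concerns a fixed game, where an algorithm can revise all its earlier choices. Its main step shows that this freedom does not help. Theorem 3 uses a different method, based on Arveson's distance formula [20].

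Several other lines of work are related. Communication protocols can replace a mediator when the target distribution is known [14], [15]. Learning from a noiseless signal has been studied in anti-coordination games [16], and conditionally i.i.d. signals in symmetric games [17], [18]. Recent papers prove hardness for correlated equilibria of bounded support or sparsity [12], [13]. They treat different solution concepts, at accuracies that vanish as the game grows, whereas Theorem 2 holds at constant accuracy and has a matching upper bound.

## II. Background

A game has agents $1,\dots,n$, each with an action set $\mathcal A$ of size $m\ge2$, and utilities $U_i:\mathcal A^n\to[0,1]$. Utilities extend to independent mixed actions by expectation. The game is played at times $t=1,2,\dots$.

**Definition 1.** A *sensor* consists of a distribution on a set $\Theta$ of signals and a channel $\kappa$ from $\Theta$ to a set $Z$ of readings. Its *size* is $|\Theta|$. At each time a fresh signal $\theta$ is drawn, and each agent $i$ privately receives a reading $z_i\sim\kappa(\cdot\mid\theta)$. Readings are independent given $\theta$.

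A *strategy* is a map $s_i:Z\to\Delta(\mathcal A)$. Given a profile of strategies, agent $i$'s mixed action and payoff vector at signal $\theta$ are
$$y_i(\theta)=\mathbb E[s_i(z)\mid\theta],\qquad u_i(\theta)=\big(U_i(b,y_{-i}(\theta))\big)_{b\in\mathcal A}.$$
For a strategy $s$ and a map $u:\Theta\to[0,1]^m$, define the regret
$$R(s,u)=\max_{s'}\ \mathbb E\,\langle s'(z)-s(z),\,u(\theta)\rangle .$$
It is affine in $s$ and satisfies
$$|R(s,u)-R(s,u')|\le 2\,\mathbb E\|u(\theta)-u'(\theta)\|_\infty. \tag{1}$$

**Definition 2.** A profile is an *$\varepsilon$-equilibrium* for a sensor if $R(s_i,u_i)\le\varepsilon$ for every $i$.

This is an $\varepsilon$-Nash equilibrium of the game extended by the sensor, with gains averaged over readings. The induced distribution of actions is an $\varepsilon$-correlated equilibrium, because relabeling one's actions is one possible deviation $s'$.

A learning rule is *completely uncoupled* if each agent uses only its own past actions, received payoffs and readings. As in [1], the agents share a clock and the rule's parameters. Our lower bounds allow any randomized algorithm that makes *payoff queries*, each returning $(U_1(a),\dots,U_n(a))$ for a chosen $a\in\mathcal A^n$. One step of a completely uncoupled rule can be simulated with one query.

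A noiseless sensor, $z_i=\theta$, cannot give fast learning, however large it is. Take an $\varepsilon$-equilibrium for such a sensor and draw $\theta$. By Markov's inequality, with probability at least $0.99$, all but a $10\sqrt\varepsilon$ fraction of the agents are within $10\sqrt\varepsilon$ of a best response at $y(\theta)$. For a small constant $\varepsilon$, finding such a profile takes $2^{\Omega(n)}$ queries, even when $m=2$ [7, Corollary 1.9].

## III. A learning algorithm for attaining self-enforcing correlated equilibria

### A. Preliminaries

We use two sensors. Neither depends on the game or on $n$.

*The prefix sensor.* The signal is a uniform word of $d$ digits in base $M$. An agent reads its first $k$ digits, written $\theta_{\le k}$, where $k$ is private and uniform on $\{0,\dots,d\}$.

*The bit-error sensor.* The signal is uniform on $[0,1]$. An agent reads all its binary digits, each flipped independently with probability $\eta$.

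We identify words of a given length with integers, most significant digit first.

**Definition 3.** A game has *influence at most $\Lambda$* if there are numbers $\lambda_{ij}\ge0$, with $\sum_{j\ne i}\lambda_{ij}\le\Lambda$ for every $i$, such that changing $a_j$ alone changes $U_i$ by at most $\lambda_{ij}$.

For example, a graphical game of degree $\Lambda$ has influence at most $\Lambda$.

### B. Informal algorithm description

The algorithm has two phases.

– *Rehearsal phase:* The agents go through the possible signals in increasing order, spending one period on each. In period $\theta$ they behave as if the signal were $\theta$ and measure their payoffs. What they do in that period depends only on earlier periods.

– *Play phase:* The agents apply the strategies built during the rehearsal to their actual readings.

An agent who knew $\theta$ exactly would have to respond to payoffs that had not yet been measured when its action was fixed. An agent with a noisy reading only has to respond to an average over many signals. For our two sensors, earlier periods contain enough information to do so.

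### C. Formal algorithm description

Fix a number of periods $T$, an exploration rate $\gamma\in(0,1)$ and a failure probability $\delta$. Each period lasts
$$\bar p=\big\lceil 3m\gamma^{-3}\ln(2nmT/\delta)\big\rceil$$
steps. Write $\bar x$ for the uniform mixed action.

**Agent dynamics.** In period $\theta\in\{0,\dots,T-1\}$, agent $i$ draws its actions independently from a mixed action $\tilde y_i(\theta)$, specified below. It then records the vector $\hat u_i(\theta)$ with entries
$$\hat u_i(\theta)_b=\min\Big\{1,\ \frac1{\bar p}\sum_{t\text{ in period }\theta}\frac{U_i(a(t))\,\mathbf 1\{a_i(t)=b\}}{\tilde y_i(\theta)_b}\Big\}.$$
After the last period it plays its strategy $s_i$ forever.

**Strategy dynamics.**

– *Rule 1 (prefix sensor).* Here $T=M^d$. For a word $v$, let $\hat u_i(v)$ be the average of $\hat u_i(\theta)$ over the signals that begin with $v$. Put $x_i(\emptyset)=\bar x$. For a word $v$ of length less than $d$ and a digit $c$, put
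$$x_i(vc)_b\ \propto\ \exp\Big(\sqrt{8\ln m/M}\ \sum_{c'<c}\hat u_i(vc')_b\Big). \tag{2}$$
Set
$$s_i(v)=(1-\gamma)x_i(v)+\gamma\bar x,\qquad \tilde y_i(\theta)=\frac1{d+1}\sum_{k=0}^d s_i(\theta_{\le k}).$$
If $vc$ is a prefix of $\theta$, then (2) involves only periods before $\theta$. Hence $\tilde y_i(\theta)$ is available when it is needed.

– *Rule 2 (bit-error sensor).* Fix $\eta_0$ with $\eta\le\eta_0\le1/4$. The parity of $r$ digits is misread with probability $\eta_r=(1-(1-2\eta)^r)/2$. Take the largest $r$ with $\eta_r\le\eta_0$ and write $\eta'=\eta_r$. Since $\eta_{r+1}\le2\eta_r$, we have $\eta'>\eta_0/2$.

Let $B=\lceil\ln(1/\eta')/\eta'\rceil$ and $T=2^B$. Each agent reduces its reading to the parities of the first $B$ blocks of $r$ digits. Let $H$ be the strictly lower triangular $T\times T$ matrix given by Lemma 5 for error rate $\eta'$. In period $\theta$, let $s_i(\theta)$ be a pure action maximizing
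$$\sum_{\theta'<\theta}H(\theta,\theta')\,\hat u_i(\theta')_b$$
over $b$, and set
$$\tilde y_i(\theta)=(1-\gamma)\,\Pi\Big(\sum_{\theta'<\theta}H(\theta,\theta')\,s_i(\theta')\Big)+\gamma\bar x,$$
where $\Pi$ is Euclidean projection onto $\Delta(\mathcal A)$.

### D. Main results

**Theorem 1.** *Let $\varepsilon\in(0,1)$, and put*
$$d=\lfloor1/\varepsilon\rfloor,\qquad \gamma=\tfrac14\big(\varepsilon-\tfrac1{d+1}\big),\qquad M=\big\lceil \ln m/(2\gamma^2)\big\rceil .$$
*In every game, with probability at least $1-\delta$, Rule 1 produces an $\varepsilon$-equilibrium for the prefix sensor. The sensor has size $O_\varepsilon((\log m)^d)$, and the rehearsal takes*
$$O_\varepsilon\big(m(\log m)^d\log(nm/\delta)\big)$$
*steps.*

**Theorem 2.** *Let $\varepsilon\in(0,1)$ with $1/\varepsilon$ not an integer, and put $d=\lfloor1/\varepsilon\rfloor$. There is $c_\varepsilon>0$ such that the following holds for every sufficiently large fixed $m$. Suppose that, on every $n$-agent game, an algorithm outputs with probability at least $1/2$ a sensor of size at most $c_\varepsilon(\log m)^d$ and an $\varepsilon$-equilibrium for it. Then it makes $2^{\Omega(n^{1/9})}$ payoff queries in the worst case. The implied constant depends only on $\varepsilon$ and $m$.*

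**Theorem 3.** *Consider the bit-error sensor.*

*(i) Let $\varepsilon\in(0,1)$, and let $\eta_0\in(0,1/4]$ satisfy $14(\Lambda+2)\sqrt{m\,\eta_0\ln(1/\eta_0)}\le\varepsilon$. Put $\gamma=\varepsilon/(4\Lambda+4)$. For every $\eta\in(0,\eta_0]$ and every game of influence at most $\Lambda$, Rule 2 produces an $\varepsilon$-equilibrium with probability at least $1-\delta$. The rehearsal takes $O(\log(2n/\delta))$ steps, with a constant depending only on $m,\Lambda,\varepsilon,\eta_0$.*

*(ii) There is an absolute constant $c>0$ such that, for fixed $\eta\in(0,1/4]$ and $0<\varepsilon\le c\eta^2$, computing an $\varepsilon$-equilibrium is PPAD-hard for two-action polymatrix games of influence at most $3$. Here strategies are output as tables over finitely many digits.*

The proofs are in the Appendix. We add three remarks.

First, in Theorem 2 the algorithm may design the sensor after querying the game, and the set of readings may be arbitrarily large. Thus a centralized designer needs, up to a constant factor, as large a signal as uncoupled agents with a sensor fixed in advance.

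Second, Theorem 3(i) covers degree-three polymatrix games, where approximate Nash equilibrium is PPAD-hard without a signal [8]. For those games, parts (i) and (ii) place the accuracy attainable in polynomial time between order $\eta^2$ and order $\sqrt{\eta\log(1/\eta)}$, unless PPAD has randomized polynomial-time algorithms. We do not determine the exact exponent.

Third, unlike the rule in [1], our rules do not maximize welfare. No fast rule can. If one hidden action profile pays $1$ to everyone and all others pay $0$, finding it takes $\Omega(m^n)$ queries.

### E. Illustrative example

Take $\varepsilon=0.3$, so that $d=3$. An agent reads zero, one, two or three digits. Under Rule 1, an agent who reads $k\ge1$ digits earns nearly as much as an optimal agent who reads $k-1$. The four regrets therefore sum to little more than $1$, and their average is little more than $1/4$. For large fixed $m$ and growing $n$, Theorems 1 and 2 give the following times.

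| Sensor | Steps to a $0.3$-equilibrium |
|---|---|
| No signal | $2^{\Omega(n^{1/9})}$ |
| At most $c\log^3 m$ values, any noise | $2^{\Omega(n^{1/9})}$ |
| $C\log^3 m$ values, read to a random number of digits | $O(\log n)$ |

## IV. Conclusion

Private noise on a common signal reduces the time needed to learn self-enforcing behavior from exponential to logarithmic in the number of agents. For identical sensors and non-integer $1/\varepsilon$, the signal size at which this happens is $\Theta((\log m)^{\lfloor1/\varepsilon\rfloor})$. Two questions remain: whether bit errors suffice without a bound on influence, and what the threshold is when $m$ is fixed and $\varepsilon$ tends to zero.

## References

[1] H. P. Borowski, J. R. Marden, J. S. Shamma. Learning efficient correlated equilibria. arXiv:1512.02160, 2015.

[2] R. J. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.*, 1974.

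[3] D. P. Foster, R. V. Vohra. Calibrated learning and correlated equilibrium. *Games Econ. Behav.*, 1997.

[4] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

[5] D. P. Foster, H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theor. Econ.*, 2006.

[6] S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econ. Behav.*, 2010.

[7] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016. arXiv:1606.04550.

[8] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Comput.*, 2018.

[9] P. W. Goldberg, A. Roth. Bounds for the query complexity of approximate equilibria. *EC*, 2014.

[10] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

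[11] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

[12] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

[13] F. Chen, C. Daskalakis, G. Farina, N. Golowich, C. Platanos. On the computation of sparse equilibria in normal-form games. arXiv:2612.12219, 2026.

[14] I. Bárány. Fair distribution protocols or how the players replace fortune. *Math. Oper. Res.*, 1992.

[15] Y. Dodis, S. Halevi, T. Rabin. A cryptographic solution to a game theoretic problem. *CRYPTO*, 2000.

[16] L. Cigler, B. Faltings. Decentralized anti-coordination through multi-agent learning. arXiv:1402.0583.

[17] N. D. Stein, A. Ozdaglar, P. A. Parrilo. Exchangeable equilibria, Part I: symmetric bimatrix games. Preprint, 2013.

[18] K. Rudov, F. Sandomirskiy, L. Yariv. Extreme equilibria: the benefits of correlation. arXiv:2604.27258, 2026.

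[19] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[20] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 1975.

[21] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## Appendix

### A. Background: three known results and an estimate

Besides the inequalities of Hoeffding and Bernstein, we use the following results. Matrix norms are spectral norms.

**Fact 1** ([21, Theorem 2.2]). Let $g_0,\dots,g_{M-1}\in[0,1]^m$, and let $x_c\in\Delta(\mathcal A)$ have entries proportional to $\exp\big(\sqrt{8\ln m/M}\sum_{c'<c}g_{c',b}\big)$. Then
$$\frac1M\sum_c\langle x_c,g_c\rangle\ \ge\ \max_b\frac1M\sum_c g_{c,b}-\sqrt{\frac{\ln m}{2M}}.$$

**Fact 2** ([20]). The distance from a square matrix to the lower triangular matrices equals the maximum over $t$ of the norm of its submatrix with rows $\le t$ and columns $>t$.

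**Fact 3** ([8]). There is $\varepsilon_0>0$ such that finding an $\varepsilon_0$-Nash equilibrium of a two-action, degree-three polymatrix game with payoffs in $[0,1]$ is PPAD-hard.

**Lemma 1.** *Under either rule, with probability at least $1-\delta$,*
$$\|\hat u_i(\theta)-U_i(\cdot,\tilde y_{-i}(\theta))\|_\infty\le\gamma\quad\text{for all } i \text{ and }\theta .$$

*Proof.* Condition on the periods before $\theta$. The terms averaged in $\hat u_i(\theta)_b$ are i.i.d., lie in $[0,m/\gamma]$, and have mean $U_i(b,\tilde y_{-i}(\theta))\le1$. Their variance is therefore at most $m/\gamma$. By Bernstein's inequality, the average errs by more than $\gamma$ with probability at most $2\exp(-\bar p\gamma^3/(3m))\le\delta/(nmT)$. Truncation at $1$ does not increase the error. A union bound over $i$, $b$ and $\theta$ completes the proof. ∎

### B. Proof of Theorem 1

Under Rule 1, the mixed action $\tilde y_i(\theta)$ used in rehearsal equals the mixed action $y_i(\theta)$ induced by the final strategy. On the event of Lemma 1, we thus have $\|\hat u_i(\theta)-u_i(\theta)\|_\infty\le\gamma$ for all $i$ and $\theta$.

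Fix $i$. For uniform $\theta$, put
$$V_k=\mathbb E\max_b\hat u_i(\theta_{\le k})_b,\qquad V'_k=\mathbb E\,\langle x_i(\theta_{\le k}),\hat u_i(\theta_{\le k})\rangle .$$
Given a reading $v$, the signal is uniform over the words that begin with $v$. Hence
$$R(x_i,\hat u_i)=\frac1{d+1}\sum_{k=0}^d(V_k-V'_k).$$
For each word $v$ of length $k-1$, apply Fact 1 with $g_c=\hat u_i(vc)$. These vectors have average $\hat u_i(v)$. Averaging over $v$ gives $V'_k\ge V_{k-1}-\gamma$ for $k\ge1$. The sum telescopes:
$$R(x_i,\hat u_i)\le\frac{V_d-V'_0}{d+1}+\gamma\le\frac1{d+1}+\gamma .$$
Replacing $x_i$ by $s_i$ adds at most $\gamma$. Replacing $\hat u_i$ by $u_i$ adds at most $2\gamma$, by (1). So $R(s_i,u_i)\le\frac1{d+1}+4\gamma=\varepsilon$. The sensor has size $M^d$, and the rehearsal takes $M^d\bar p$ steps. ∎

### C. Proof of Theorem 2

The proof has four steps:

1. Bound the regret of a single agent whose behavior at each signal depends only on the payoffs at earlier signals.
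2. Construct a random game from a long hidden sequence of payoff vectors.
3. Show that each query reveals at most one more term of the sequence.
4. Show that an equilibrium found before the sequence is exhausted yields a single agent as in step 1.

Hiding a long chain is a standard device in query lower bounds [19]. The game in step 2 is designed to make step 4 possible.

*Part 1: Causal families*

Let $\mathcal U=\{0,1\}^m$. Fix an integer $T$ and $\alpha\in(0,1)$.

**Definition 4.** An *$(\varepsilon,\alpha)$-causal family* for a sensor consists of a map $\tau:\Theta\to\{1,\dots,T\}$ and, for each $\xi\in\mathcal U^T$, a strategy $s^\xi$. Writing $u^\xi(\theta)=\xi_{\tau(\theta)}$ and $y^\xi(\theta)=\mathbb E[s^\xi(z)\mid\theta]$, we require:

(a) $R(s^\xi,u^\xi)\le\varepsilon+\alpha$ for every $\xi$;

(b) $\|y^\xi(\theta)-y^{\xi'}(\theta)\|_1\le\alpha$ whenever $\xi_r=\xi'_r$ for all $r<\tau(\theta)$.

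**Lemma 2.** *Let $M,P\ge2$ be integers, $T=M^d-1$, $\alpha=1/P$ and $m\ge M^dP^M$. If some sensor has an $(\varepsilon,\alpha)$-causal family, then*
$$\varepsilon\ge\frac1d-\frac{2d+3}{P}.$$

*Proof.* Write the integers $0,\dots,T$ with $d$ digits in base $M$. A *node* is a word $w$ of length between $1$ and $d$. Let $\operatorname{first}(w)$ be the least integer with prefix $w$. Give each node an independent uniform password $\phi(w)\in\{1,\dots,P\}$.

Identify some of the actions with the pairs $(v,p)$, where $v$ is a word of length less than $d$ and $p=(p_0,\dots,p_{M-1})\in\{1,\dots,P\}^M$. There are at most $M^dP^M$ such pairs. Say that $(v,p)$ *names* the node $vc$ if $p_{c'}=\phi(vc')$ for all $c'\le c$. The remaining actions name nothing.

For $k=1,\dots,d$, define $\xi^{k,\phi}\in\mathcal U^T$ by
$$(\xi^{k,\phi}_r)_b=\mathbf 1\{b\text{ names }r_{\le k}\}.$$
The vector $\xi_r^{k,\phi}$ depends only on the passwords of nodes $w$ with $\operatorname{first}(w)\le r$.

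Draw $(\theta,z)$ from the sensor, independently of $\phi$. Then draw $b_k\sim s^{\xi^{k,\phi}}(z)$ independently for $k=1,\dots,d$, using the same reading $z$. Let $f$ be the largest value of $\operatorname{first}(w)$ over nodes named by some $b_k$, with $f=0$ if there are none. We claim that
$$\Pr[f\ge\tau(\theta)]\le 2d/P. \tag{3}$$

Fix $\theta$ and put $r=\tau(\theta)\ge1$. Call a node *late* if $\operatorname{first}(w)\ge r$. Let $\phi'$ be $\phi$ with all late passwords reset to $1$. Then $\xi^{k,\phi}$ and $\xi^{k,\phi'}$ agree at all indices below $r$. By (b), the law of $b_k$ given $(\theta,\phi)$ is within $\alpha$ of a law that does not depend on the late passwords. A fixed action $(v,p)$ names a late node only if it has the correct password for the first late child of $v$, which has probability $1/P$. So $b_k$ names a late node with probability at most $1/P+\alpha=2/P$. A union bound over $k$ proves (3).

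Now let $b_k'$ be the action consisting of the word $f_{\le k-1}$ and the true passwords of its children. For fixed $\phi$, it is a randomized function of $z$, so it is a valid deviation against $u^{\xi^{k,\phi}}$. By (a), the expected gain from replacing $b_k$ by $b'_k$, summed over $k$, is at most $d(\varepsilon+\alpha)$.

Suppose $f<r=\tau(\theta)$, and let $j<d$ be the length of the longest common prefix of $f$ and $r$. Then $b'_k$ earns $1$ for every $k\le j+1$. If $b_k$ earns $1$, it names $r_{\le k}$, so $\operatorname{first}(r_{\le k})\le f<r$. This forces $f_{\le k}=r_{\le k}$, that is, $k\le j$. The total gain is therefore at least $1$.

When $f\ge r$, the total gain is at least $-d$. By (3),
$$d(\varepsilon+1/P)\ge1-(d+1)\cdot 2d/P,$$
which is the stated inequality. ∎

*Part 2: A random game*

In Parts 2–4, $T$, $m$ and $\alpha$ are fixed, and constants may depend on them. For a large integer $D$, set
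$$L=2^D,\quad \beta=\frac{\alpha}{4T+2},\quad h=\frac1{8TD},\quad W=32T^2D(D+1),\quad \zeta=\frac{\beta h}{12W},\quad n_0=\Big\lceil\frac{CD}{\zeta^2}\Big\rceil,$$
where $C$ is a sufficiently large constant. Form groups $g=1,\dots,W$ of $n_0$ agents each. Since $Wn_0=\Theta(D^9)$, we may take $D=\Theta(n^{1/9})$. Any remaining agents receive payoff zero and affect no one.

For each agent $i$ and each index $\ell\in\{1,\dots,L\}$, draw $X_i(\ell)\in\mathcal U$ independently and uniformly. Each group will be paid according to one index. Roughly, this index will exceed all the indices with which current play is correlated.

For a group $g$, a set $J\subseteq\{1,\dots,L-1\}$ with $|J|\le T$, and $\xi\in\mathcal U^J$, define the *cell*
$$C(g,J,\xi)=\{i\in g: X_i(\ell)=\xi_\ell\text{ for all }\ell\in J\}.$$
There are $2^{O(D)}$ triples $(g,J,\xi)$. For a profile $y$ of mixed actions, put
$$\mu(g,J,\xi;y)=\frac{|\mathcal U|^{|J|}}{n_0}\sum_{i\in C(g,J,\xi)}y_i\ \in\mathbb R^m .$$
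The *score* of an index $\ell<L$ in group $g$ is
$$\sigma_g(\ell;y)=\max_{J,\,\xi:\ \max J=\ell}\big\|\mu(g,J,\xi;y)-\mu(g,J\setminus\{\ell\},\xi|_{J\setminus\{\ell\}};y)\big\|_1 .$$
For given $y$, it depends only on $X(1),\dots,X(\ell)$.

Let $\psi$ equal $0$ on $[0,\beta]$, equal $1$ on $[2\beta,\infty)$, and be linear in between. Put $F_y(0)=1$, $F_y(L)=0$, and
$$F_y(\ell)=\frac1W\sum_{g=1}^W\ \max_{\ell\le\ell'<L}\psi(\sigma_g(\ell';y))\qquad(0<\ell<L).$$
This function is nonincreasing. It therefore defines a probability distribution $p_y$ on $\{0,\dots,L-1\}$ through $p_y([\ell,\ell'))=F_y(\ell)-F_y(\ell')$.

A *dyadic interval* is a set of integers $[j2^k,(j+1)2^k)\subseteq[0,L)$. Give group $g$ the threshold $h_g=h(1+g/W)$, and define
$$\nu_g(y)=1+\max\{\min I:\ I\text{ dyadic},\ p_y(I)>h_g\}\ \in\{1,\dots,L\}.$$
The interval $[0,L)$ always qualifies. Regarding a pure profile $a$ as a mixed profile, define
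$$U_i(a)=X_i(\nu_g(a))_{a_i}\qquad\text{for } i\in g .$$

*Part 3: What the queries reveal*

**Lemma 3.** *Suppose an algorithm makes $Q\le L-2$ queries and outputs a sensor of size at most $T$ and a strategy profile. With probability $1-o(1)$ as $D\to\infty$:*

*(E1) every cell has size $(1\pm\beta)\,n_0|\mathcal U|^{-|J|}$;*

*(E2) $\nu_g(y(\theta))<L$ for all $g$ and $\theta$.*

*Proof.* Statement (E1) follows from Hoeffding's inequality and a union bound.

For (E2), fix the algorithm's random choices. Suppose a profile $y$ is determined by $X(1),\dots,X(k-1)$. Take a triple $(g,J,\xi)$ with $\ell=\max J\ge k$, and condition on $X(1),\dots,X(\ell-1)$. Each coordinate of the difference in the definition of the score is then an average of $n_0$ independent variables, with mean zero and bounded by $|\mathcal U|^T$. By Hoeffding's inequality,
$$\sigma_g(\ell;y)\le\beta\quad\text{for all } g\text{ and all }\ell\ge k, \tag{4}$$
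except with probability $2^{O(D)}e^{-\Omega(n_0)}$.

Run the algorithm with a modified oracle, which answers the $k$-th query after setting the scores of all indices $\ell\ge k$ to zero. This oracle computes values $\nu_g\le k$, so its $k$-th answer depends only on $X(1),\dots,X(k)$. By induction, the $k$-th query is determined by $X(1),\dots,X(k-1)$. Likewise, each output profile $y(\theta)$ is determined by $X(1),\dots,X(Q)$.

A union bound over these at most $L+T$ profiles shows that, with probability $1-o(1)$, all of them satisfy (4), with $k=Q+1$ for the outputs. Since $\psi$ vanishes on $[0,\beta]$, the modified and true oracles then give the same answers, and $\nu_g(y(\theta))\le Q+1<L$. ∎

*Part 4: Extracting a causal family*

**Lemma 4.** *If (E1) and (E2) hold and the output is an $\varepsilon$-equilibrium, then the output sensor has an $(\varepsilon,\alpha)$-causal family.*

*Proof.* The vectors $X_i(\ell)$ are now fixed. Given a mixed profile $y$, call a group $g$

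- *stable* if $|p_y(I)-h_g|>h/(3W)$ for every dyadic $I$;
- *fresh* if $\sigma_g(\ell;y)\le2\beta$ whenever $\nu_g(y)\le\ell<L$.

*Most groups are stable.* The thresholds are $h/W$ apart, so one interval $I$ makes at most one group unstable. It can do so only if $p_y(I)>h$. There are $D+1$ possible lengths, hence at most $(D+1)/h=W/(4T)$ such intervals.

*Most groups are fresh.* The set $[\nu_W(y),L)$ is a union of at most $D$ dyadic intervals. By the definition of $\nu_W$, each has mass at most $h_W=2h$. So $F_y(\nu_W(y))\le2hD=1/(4T)$. Since $\nu_g(y)\ge\nu_W(y)$, each group that is not fresh contributes $1/W$ to $F_y(\nu_W(y))$. There are thus at most $W/(4T)$ such groups.

As $|\Theta|\le T$, some group $g$ is stable and fresh at $y(\theta)$ for every $\theta$. Fix this group.

*Its payoffs are nearly deterministic.* Fix $\theta$ and draw $a\sim y(\theta)$. Each coordinate of each vector $\mu(\cdot\,;a)$ is an average of $n_0$ independent bounded variables, and $\mathbb E\,\mu(\cdot\,;a)=\mu(\cdot\,;y(\theta))$. By Hoeffding's inequality and the choice of $n_0$, with probability at least $1-\alpha/2$ all these vectors are within $\zeta/2$ of their means in $\ell_1$. Changing one agent's action moves each vector by at most $2|\mathcal U|^T/n_0\le\zeta/2$.

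On this event, let $a'$ differ from $a$ in at most one coordinate. The scores at $a'$ and at $y(\theta)$ differ by at most $2\zeta$. Hence, for every dyadic $I$,
$$|p_{a'}(I)-p_{y(\theta)}(I)|\le 4\zeta/\beta=h/(3W).$$
Stability gives $\nu_g(a')=\nu_g(y(\theta))$. Taking $a'=(b,a_{-i})$ and averaging over $a$, we obtain
$$\|u_i(\theta)-X_i(\nu_g(y(\theta)))\|_\infty\le\alpha/2\qquad\text{for all } i\in g. \tag{5}$$

*The family.* Let $\ell_1<\dots<\ell_q$ be the distinct values of $\nu_g(y(\theta))$. Then $q\le T$, and $\ell_q<L$ by (E2). Define $\tau$ by $\nu_g(y(\theta))=\ell_{\tau(\theta)}$, and put $J_k=\{\ell_1,\dots,\ell_k\}$. For $\xi\in\mathcal U^T$, let $s^\xi$ be the average of the strategies $s_i$ over the cell $C(g,J_q,(\xi_1,\dots,\xi_q))$. This cell is nonempty by (E1).

By (5) and (1), every agent in the cell has $R(s_i,u^\xi)\le\varepsilon+\alpha$. Since $R$ is affine in the strategy, (a) follows.

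For (b), fix $\theta$, let $r=\tau(\theta)$, and write $\mu_k=\mu(g,J_k,(\xi_1,\dots,\xi_k);y(\theta))$. By (E1), $\|y^\xi(\theta)-\mu_q\|_1\le\beta$. By freshness, $\|\mu_k-\mu_{k-1}\|_1\le2\beta$ for $r\le k\le q$. Therefore
$$\|y^\xi(\theta)-\mu_{r-1}\|_1\le(2T+1)\beta=\alpha/2 .$$
The vector $\mu_{r-1}$ depends on $\xi$ only through $\xi_1,\dots,\xi_{r-1}$, which proves (b). ∎

We now complete the proof of Theorem 2. Since $\varepsilon<1/d$, we can choose an integer $P$ with $(2d+3)/P<1/d-\varepsilon$. Put $\alpha=1/P$, $M=\lfloor\log m/(2\log P)\rfloor$ and $T=M^d-1$. For large $m$ we have $M\ge2$, $M^dP^M\le m$ and $T\ge c_\varepsilon(\log m)^d$.

By Lemma 2, no sensor has an $(\varepsilon,\alpha)$-causal family. By Lemmas 3 and 4, an algorithm making at most $2^D-2$ queries therefore succeeds on the random game with probability $o(1)$. Since $D=\Theta(n^{1/9})$, the theorem follows. ∎

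### D. Proof of Theorem 3

*Part 1: Bit errors are nearly causal*

**Lemma 5.** *Let $0<\eta\le1/4$ and $B=\lceil\ln(1/\eta)/\eta\rceil$. Let $K(\theta,z)$ be the probability that the $B$-bit word $\theta$ is read as $z$ at error rate $\eta$. There is a strictly lower triangular matrix $H$ with*
$$\|K-H\|\le7\sqrt{\eta\ln(1/\eta)}.$$

*Proof.* Border $K$ with a zero first column and a zero last row, and apply Fact 2. It then suffices to bound, for each $t$, the norm of the submatrix of $K$ with rows $\le t$ and columns $\ge t$.

Column $t$ of $K$ has Euclidean norm
$$(1-2\eta(1-\eta))^{B/2}\le e^{-B\eta/2}\le\sqrt\eta .$$
Let $E$ be the projection onto the coordinates $\le t$. The rest of the submatrix has norm $\|EK(I-E)\|\le\|[E,K]\|$, where brackets denote the commutator.

Let $A$ be the adjacency matrix of the $B$-dimensional cube. Then $K=e^{G}$, where $G=\lambda(A-BI)$ and $\lambda=-\frac12\ln(1-2\eta)\le2\eta$. The matrix $G$ is negative semidefinite, and
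$$[E,K]=\int_0^1e^{xG}\,[E,G]\,e^{(1-x)G}\,dx .$$
Hence $\|[E,K]\|\le2\eta\,\|[E,A]\|$.

The matrix $[E,A]$ has entries $\pm1$ on the cube edges $\{\theta,\theta'\}$ with $\theta\le t<\theta'$, and is zero elsewhere. Suppose the ends of such an edge differ in digit $j$. Since $t$ lies between them, it shares their first $j-1$ digits. So exactly one end first differs from $t$ at digit $j$. Orient the edge away from that end.

Every vertex now has out-degree at most $1$ and in-degree at most $B$. The adjacency matrix $S$ of these oriented edges thus has norm at most $\sqrt B$. Since $|[E,A]|=S+S^{\mathsf T}$ entrywise, $\|[E,A]\|\le2\sqrt B$.

The submatrix therefore has norm at most $\sqrt\eta+4\eta\sqrt B$. As $B\le2\ln(1/\eta)/\eta$, this is at most $7\sqrt{\eta\ln(1/\eta)}$. ∎

*Part 2: Proof of (i)*

The block parities form a uniform $B$-bit signal read at error rate $\eta'$. Let $K$ be its matrix, which is symmetric and doubly stochastic. The other agents' play depends on the signal only through these parities.

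Because the signal is uniform, an agent's error pattern is independent of its reading. Given the entire reading, the true parities therefore have law $K(z,\cdot)$, where $z$ is the word of observed parities. The discarded digits are of no use to a deviating agent, and we may work with $B$-bit words.

We have $\|K-H\|\le\rho:=7\sqrt{\eta_0\ln(1/\eta_0)}$. Matrices act on vector-valued functions coordinatewise. In the play phase, $y_j=Ks_j$. Each $s_j(z)$ has Euclidean norm $1$, so
$$\mathbb E\|(Hs_j)(\theta)-y_j(\theta)\|_2\le\rho .$$
Projection onto the simplex does not increase the distance to $y_j(\theta)$. Hence the expected total variation distance between $\tilde y_j(\theta)$ and $y_j(\theta)$ is at most $\sqrt m\,\rho/2+\gamma$. On the event of Lemma 1, Definition 3 gives
$$\mathbb E\|u_i(\theta)-\hat u_i(\theta)\|_\infty\le\gamma+\Lambda\big(\sqrt m\,\rho/2+\gamma\big).$$

At reading $z$, agent $i$'s expected payoff vector is $(Ku_i)(z)$, and $s_i(z)$ is a best response to $(H\hat u_i)(z)$. Since $\|\hat u_i(\theta)\|_2\le\sqrt m$,
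$$\begin{aligned}
R(s_i,u_i)&\le2\,\mathbb E\|Ku_i-H\hat u_i\|_\infty\\
&\le2\,\mathbb E\|u_i-\hat u_i\|_\infty+2\,\mathbb E\|(K-H)\hat u_i\|_2\\
&\le(\Lambda+2)\sqrt m\,\rho+2(\Lambda+1)\gamma\ \le\ \varepsilon .
\end{aligned}$$
Finally, $\eta'>\eta_0/2$, so the number of periods is bounded in terms of $\eta_0$ alone.

*Part 3: Proof of (ii)*

Start with a game from Fact 3, with actions $\{0,1\}$. Let $r=\lceil\varepsilon^{-1/2}\rceil$. To each agent $j$ attach layers $1,\dots,L$ of $r$ new agents each, and let layer $0$ consist of $j$ alone. The $k$-th agent of a layer earns $k/r$ from action $0$. From action $1$ it earns the average action of the preceding layer.

In the payoffs of $j$'s original neighbors, which are affine in $a_j$, replace $a_j$ by the average action of $j$'s last layer. The result is a polymatrix game of influence at most $3$.

Take an $\varepsilon$-equilibrium of this game. Let $K$ now denote the noise operator on the full digit sequence. It is a contraction in $L^1$, and it has $L^2$ norm $1-2\eta$ on functions of mean zero. In the chain attached to $j$, let $\bar s_l(z)$ be the average probability of action $1$ in layer $l$, and put $f_l=K\bar s_l$.

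At reading $z$, action $1$ is optimal for the $k$-th agent of layer $l$ exactly when $k/r\le b$, where $b=(Kf_{l-1})(z)$. If all these agents followed this rule, their average action would be within $1/r$ of $b$. At most a $2\sqrt\varepsilon+1/r$ fraction of them have $|b-k/r|\le\sqrt\varepsilon$. Each of the others departs from the rule with probability at most its conditional regret divided by $\sqrt\varepsilon$. Averaging over $z$ gives
$$\|\bar s_l-Kf_{l-1}\|_{L^1}\le3\sqrt\varepsilon+2/r\le5\sqrt\varepsilon .$$
Thus $\|f_l-K^2f_{l-1}\|_{L^1}\le5\sqrt\varepsilon$. With $p_j=\mathbb Ef_0$, iteration yields
$$\|f_L-p_j\|_{L^1}\le\omega:=5L\sqrt\varepsilon+(1-2\eta)^{2L}.$$

Each original agent's payoff vector is therefore within $3\omega$, in expected supremum norm, of its payoff vector against $p=(p_j)_j$ in the original game. By (1), $p$ is an $(\varepsilon+6\omega)$-Nash equilibrium of that game.

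Take $L=\lceil C/\eta\rceil$ for a large absolute constant $C$, and then take $c$ small. For $\varepsilon\le c\eta^2$ we get $\varepsilon+6\omega\le\varepsilon_0$. The numbers $p_j$ are averages of the output tables, so this is a polynomial-time reduction from the problem in Fact 3. ∎
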